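# A Short Proof of the Georgiev–Tanaka Minimax Theorem for Vector-Valued Multifunctions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We give a short proof of the principal result of Georgiev and Tanaka's paper [G-T1], their Minimax theorem II (Theorem 3.3 there). It concerns two multifunctions $F\le G$ on a product of compact convex sets, each properly quasiconcave or quasiconvex in one variable and semicontinuous in the other. The values lie in a Banach space ordered by a closed convex strongly pointed cone with nonempty interior. Under a boundedness assumption, some minimax value of $F$ lies below some maximin value of $G$. This extends the compact case of the theorems of Sion [Si] and Simons [S].

The only earlier argument known to us is the original one. It quotes a set-valued Ky Fan inequality from [G-T2], which rests on scalarization and on two successive two-function results derived from the scalar Fan inequality. We use instead the connectedness of a segment and one application of Brouwer's theorem. The final passage to efficient points is by Phelps's lemma, as in [G-T1], and we prove that lemma too. Thus only Brouwer's theorem is quoted beyond elementary topology, and it is itself an immediate consequence of the result (Example 4.2).

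The new argument also closes a gap. The inequality from [G-T2] need not apply to the map for which it is invoked, even in the scalar case (Example 4.3). A few definitions in [G-T1] are misprinted or implicit, and we specify their reading in Section 2. The other minimax theorem of that paper, Minimax theorem I, is false as printed. In Section 4 we give a counterexample and prove a corrected version.

Our tool is a coincidence theorem for a family of pairs of multifunctions. For a single pair it is the theorem of Fan [F] and Browder [Br], and we follow Browder's partition of unity method, combined with approximate selection as in Michael [M]. The additional point is that convexity of pairwise unions allows the pair to vary from place to place. For coincidence theorems in which a family is indexed by the factors of a product, see [D-Y], [L-C]. For later set-valued minimax theorems under other hypotheses, see [L-A-L], [Pa].

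## 2 Coincidence theorem for families of multifunctions

Throughout, $X$ and $K$ are nonempty compact convex subsets of real topological vector spaces. We start with an easy case of the intersection theorem of Klee [K] and Berge [Be].

**Lemma 2.1** *Let $B_1,\dots,B_n\subset\mathbb R^d$ be such that $B_i\cup B_j$ is convex for all $i,j$, including $i=j$. A convex set $V$ which meets every $B_i$ also meets $\overline{B_1}\cap\dots\cap\overline{B_n}$.*

**Proof.** The case $n=1$ is trivial. By induction, $V$ contains a point $p$ of $D=\bigcap_{i<n}\overline{B_i}$. Take $q\in V\cap B_n$. The set $D\cup\overline{B_n}=\bigcap_{i<n}\overline{B_i\cup B_n}$ is convex, so it contains the segment $[p,q]\subset V$. Since the segment is connected, it meets $D\cap\overline{B_n}$. ■

**Theorem 2.2 (Coincidence theorem for families).** *Let $A_i:K\to2^X$ and $B_i:X\to2^K$, $i\in I$, be multifunctions, possibly with empty values. Assume that for all $x\in X$ and $y\in K$:*

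- (a) *the sets $\{y':x\in A_i(y')\}$ and $\{x':y\in B_i(x')\}$ are open in $K$ and $X$, respectively, for all $i$;*
- (b) *the sets $A_i(y)\cup A_j(y)$ and $B_i(x)\cup B_j(x)$ are convex for all $i,j$;*
- (c) *there is an $i$ for which both $A_i(y)$ and $B_i(x)$ are nonempty.*

*Then $x\in A_i(y)$ and $y\in B_i(x)$ for some $i$, $x$ and $y$.*

**Proof.** By (a), (c) and compactness, $X\times K$ is covered by finitely many open sets
$$W_i=\{(x,y):p_i\in A_i(y),\ q_i\in B_i(x)\},\qquad i=1,\dots,n,$$
where we have relabelled the indices, allowing repetitions. Replace $X$ and $K$ by the convex hulls of the $p_i$ and of the $q_i$, and intersect all the sets above with these hulls. Give the hulls Euclidean metrics. Their inclusions into the original spaces are continuous, so the hypotheses persist.

Let $N(w,r)$ be the open ball in $X\times K$ for the maximum of the two metrics. Let $2\varepsilon$ be a Lebesgue number of the cover, so that each $N(w,2\varepsilon)$ lies in some $W_{i(w)}$.

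For each $w=(x,y)$, Lemma 2.1 with $V=K$ gives a point $v(w)$ which lies in $\overline{B_i(x)}$ for every $i$ with $w\in W_i$. By (a), a point of $B_i(x)$ at distance less than $\varepsilon$ from $v(w)$ remains in $B_i(x')$ for $x'$ near $x$. Hence $w$ has an open neighbourhood $U(w)\subset N(w,\varepsilon)$ such that
$$\operatorname{dist}(v(w),B_i(x'))<\varepsilon\quad\text{whenever }(x',y')\in U(w)\text{ and }w\in W_i.\tag{1}$$

Take a continuous partition of unity $(\alpha_w)$ subordinate to a finite subcover of the sets $U(w)$. By Brouwer's theorem, every continuous self-map of the polytope $X\times K$ has a fixed point. So there is $z=(x,y)$ with
$$z=\sum_w\alpha_w(z)\,\bigl(p_{i(w)},v(w)\bigr).$$
Put $S=\{w:\alpha_w(z)>0\}$ and $J=\{i(w):w\in S\}$. For $w\in S$ we have $z\in U(w)\subset N(w,\varepsilon)$, whence
$$S\subset N(z,\varepsilon)\subset W_i\qquad\forall i\in J.\tag{2}$$

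Let $i\in J$. By (1) and (2), all the points $v(w)$, $w\in S$, are at distance less than $\varepsilon$ from the convex set $B_i(x)$. So is their convex combination $y$. Lemma 2.1, applied to the open $\varepsilon$-ball about $y$, now gives
$$y^*\in\bigcap_{i\in J}\overline{B_i(x)}\quad\text{with}\quad(x,y^*)\in N(z,\varepsilon).$$

By (2), $p_i\in A_i(y^*)$ for every $i\in J$. The set $\bigcup_{i\in J}A_i(y^*)$ is convex by (b), so it contains $x$. Choose $i\in J$ with $x\in A_i(y^*)$. By (a), $x\in A_i(y')$ for all $y'$ near $y^*$, and one such $y'$ belongs to $B_i(x)$. ■

Let $Y$ be a Banach space and $C\subset Y$ a closed convex cone with nonempty interior. We write $a\le b$ for $b-a\in C$. Multifunctions into $Y$ have nonempty values.

**Definition 2.3** *A multifunction $\Phi$ into $Y$ is $C$-lower semicontinuous if, for every $x_0$, every $f\in\Phi(x_0)$ and every open $V\ni0$, the set $\Phi(x)$ meets $f+V+C$ for all $x$ near $x_0$.*

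This is [G-T1, Definition 2.3], where "$=\emptyset$" is a misprint for "$\neq\emptyset$" (compare the proof of Lemma 4.4 there).

The term *strongly pointed* is not defined in [G-T1]. We take it in the sense required for Phelps's lemma: $C$ has a bounded base, that is, some $\ell\in Y^*$ satisfies $\|c\|\le\ell(c)$ on $C$. A set $A\subset Y$ is *bounded with respect to $C$* if all its sections $(a+C)\cap A$, $a\in A$, are bounded. We put
$$\sup A=\{a\in\overline A:(a+C)\cap A\subset\{a\}\},\qquad\inf A=-\sup(-A).$$
The formula displayed in [G-T1] has "$=\{a\}$", which would leave an open interval without a supremum. The accompanying words describe the efficient points of the closure, which form our $\sup\overline A$. We treat both $\sup A$ and $\sup\overline A$; see also Example 4.4.

**Lemma 2.4 (Phelps [Ph]).** *Let $C$ be strongly pointed, let $a\in A\subset Y$, and let $(a+C)\cap A$ be bounded. Then $a\le m$ for some $m\in\sup A$.*

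**Proof.** Let $S_0$ be the closure of $(a+C)\cap A$. Given $S_n$, choose $a_n\in S_n$ with $\ell<\ell(a_n)+2^{-n}$ on $S_n$, and put $S_{n+1}=S_n\cap(a_n+C)$. For $s\in S_{n+1}$ we have $\|s-a_n\|\le\ell(s-a_n)<2^{-n}$. So these nested nonempty closed sets have exactly one common point $m$, and $m\in\overline A\cap(a+C)$. Any point of $(m+C)\cap A$ lies in every $S_n$ and therefore equals $m$. ■

## 3 Minimax theorems

**Definition 3.1** ([K-T-H]) *A multifunction $\Phi$ from a convex set into $Y$ is type-(iii) $C$-properly quasiconvex if, whenever $x\in[x_1,x_2]$, the inclusion $\Phi(x_j)\subset\Phi(x)+C$ holds for $j=1$ or $j=2$. It is type-(iii) $C$-properly quasiconcave if this holds with $-C$ in place of $C$.*

For $F,G:X\times K\to2^Y$ we write $F(X,y)=\bigcup_{x\in X}F(x,y)$, $G(x,K)=\bigcup_{y\in K}G(x,y)$, and
$$L=\bigcup_{x\in X}\inf G(x,K),\qquad M=\bigcup_{y\in K}\sup F(X,y).$$

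**Theorem 3.2 (Minimax theorem II of [G-T1]).** *Let $C$ be strongly pointed. Let $L$ be bounded with respect to $C$ and $M$ with respect to $-C$. Assume that for all $x\in X$ and $y\in K$:*

- (i) *$G(x,\cdot)$ is type-(iii) $C$-properly quasiconvex and $F(\cdot,y)$ is type-(iii) $C$-properly quasiconcave;*
- (ii) *$G(\cdot,y)$ is $(-C)$-lower semicontinuous and $F(x,\cdot)$ is $C$-lower semicontinuous;*
- (iii) *$F(x,y)-G(x,y)\subset-C$.*

*Then $z_1-z_2\in C$ for some $z_1\in\sup L$ and $z_2\in\inf M$.*

*The same is true if every supremum and infimum is taken of the closure of the set concerned, with boundedness then required of $\overline L$ and $\overline M$.*

The statement in [G-T1] also has boundedness assumptions on the individual values of $F$ and $G$, which we do not need. We deduce the theorem from the following inequality, which is the assertion that [G-T1] seeks to obtain from [G-T2]. It requires neither boundedness nor pointedness.

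**Theorem 3.3 (Strong minimax inequality).** *Under conditions* (i)–(iii) *of Theorem 3.2 there are $x_0\in X$ and $y_0\in K$ such that*
$$f\le g\qquad\forall f\in F(X,y_0),\ \forall g\in G(x_0,K).$$

**Proof.** For every pair $i=(a,b)\in Y\times Y$ with $a\not\le b$, define
$$A_i(y)=\{x:F(x,y)\cap(a+\operatorname{int}C)\ne\emptyset\},$$
$$B_i(x)=\{y:G(x,y)\cap(b-\operatorname{int}C)\ne\emptyset\}.$$
If $O\subset Y$ is open and $O+C\subset O$, then the condition $F(x,y)\cap O\neq\emptyset$ defines a convex set of $x$ by (i) and an open set of $y$ by (ii). This applies to any union $O$ of sets $a+\operatorname{int}C$. Together with the symmetric statement for $G$, it gives (a) and (b) of Theorem 2.2.

Suppose the conclusion fails. Then for each $(x,y)$ there are $f\in F(X,y)$ and $g\in G(x,K)$ with $f\not\le g$. Since $C$ is closed, $f-e\not\le g+e$ for a sufficiently small $e\in\operatorname{int}C$. So (c) holds with $i=(f-e,g+e)$.

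Theorem 2.2 now gives an index $i=(a,b)$ and a point $(x,y)$ such that $a\le f$ for some $f\in F(x,y)$ and $g\le b$ for some $g\in G(x,y)$. By (iii), $a\le f\le g\le b$, a contradiction. ■

**Proof of Theorem 3.2.** Take $x_0,y_0$ from Theorem 3.3, and let $P$ and $Q$ be the closures of $F(X,y_0)$ and $G(x_0,K)$. Then $Q-P\subset C$. Fix $p\in P$ and $q\in Q$. Every point $r$ of $(p+C)\cap P$ or of $(q-C)\cap Q$ satisfies $p\le r\le q$, and hence $\|r-p\|\le\ell(q-p)$. Lemma 2.4, for $C$ and for $-C$, gives
$$p^*\in\sup P\subset M,\qquad q^*\in\inf Q\subset L.$$
Apply the lemma again, to $L$ and $M$ (to their closures, for the second version). We obtain $z_1\in\sup L$ and $z_2\in\inf M$ with
$$z_2\le p^*\le q^*\le z_1.\qquad■$$

## 4 Saddle points and examples

This section is not needed for the proof of Theorem 3.2. Taking $F=G=\{f\}$ in Theorem 3.3 gives a strong saddle point in the sense studied by Gong [Go].

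**Corollary 4.1 (Strong saddle point).** *If $f:X\times K\to Y$ and $F=G=\{f\}$ satisfy* (i) *and* (ii) *of Theorem 3.2, then there is $(x_0,y_0)$ with*
$$f(x,y_0)\le f(x_0,y_0)\le f(x_0,y)\qquad\forall x\in X,\ \forall y\in K.$$

In the examples, $Y=\mathbb R$ and $C=[0,\infty)$ unless stated otherwise. The first is a standard observation about two-function minimax theorems.

**Example 4.2 (Theorem 3.2 implies Brouwer's theorem).** Let $X=K\subset\mathbb R^d$, let $\varphi:K\to K$ be continuous, and put $\delta=\min_y\|y-\varphi(y)\|$. The maps
$$F(x,y)=\{-\|x-\varphi(y)\|\},\qquad G(x,y)=\{\|x-y\|-\delta\}$$
satisfy (i) and (ii), and (iii) follows from the triangle inequality. Here $M=\{0\}$ and $L=\{-\delta\}$, so Theorem 3.2 gives $\delta=0$.

**Example 4.3 (The gap in the original proof).** Let $X=K=[0,1]$ and $F=G=\{x^2-y^2\}$. This function is continuous and monotone in each variable, so the hypotheses of Theorem 3.2 hold. For $\tilde w=(\tilde x,\tilde y)$ and $w=(x,y)$, the proof in [G-T1] applies Theorem 3.4 of that paper to
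$$H(\tilde w,w)=F(x,\tilde y)-G(\tilde x,y)=\{\|w\|^2-\|\tilde w\|^2\}.$$
That theorem requires a multifunction $H'$, type-(iii) $C$-properly quasiconcave in $w$, such that $H'(\tilde w,\tilde w)\subset-C$ and such that $H'(\tilde w,w)\subset-C$ implies $H(\tilde w,w)\subset-C$.

Take $\tilde w=(\frac12,\frac12)$. Quasiconcavity gives $H'(\tilde w,w)\subset H'(\tilde w,\tilde w)-C\subset-C$ for $w=(1,0)$ or $w=(0,1)$. But $H(\tilde w,w)=\{\frac12\}$ at both points, so no such $H'$ exists.

**Example 4.4 (The conventions on suprema).** With "$=\{a\}$" in the definition of $\sup A$, Theorem 3.2 would fail for $F\equiv(-1,0)$ and $G\equiv\{0\}$, because $M$ would be empty.

If efficient points of closures are used, boundedness of $L$ cannot replace that of $\overline L$. Let $Y=\mathbb R^3$, $C=\mathbb R^3_+$, $X=[0,1]$, and let $K$ be a point. Take a dense sequence $(t_n,s_n)$ in $[0,\infty)\times[0,1]$ with distinct $s_n$. The points $g_n=(t_n,s_n,1-s_n)\in C$ are pairwise incomparable. Put
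$$F\equiv\{0\},\qquad G(x,y)=\{g_n:n=1\text{ or }0<nx<1\}.$$
Conditions (i)–(iii) hold, and $L=\{g_n:n\ge1\}$ is bounded with respect to $C$. However, $\overline L$ is a half-strip with no maximal point.

**Example 4.5 (Minimax theorem I fails as printed).** Theorem 3.1 of [G-T1] assumes conditions (i)–(iii) of Theorem 4.6 below, with upper semicontinuity tested only at $a\in C\cup(-C)$, and boundedness of the values with respect to $\pm C$. It asserts that $z_1-z_2\in C$ whenever
$$\sup L\subset z_1-\operatorname{int}C,\qquad\inf M\subset z_2+\operatorname{int}C.\tag{3}$$
Let $X=K=[0,1]$, $G(x,y)=\{(x-y)^2\}$ and $F(x,y)=[0,(x-y)^2]$. The conditions on $G$ follow from its continuity and its convexity in $y$. Those on $F$ hold because $\min F\equiv0$. Condition (iii) holds because $(x-y)^2<b$ and $a<0$ imply $a\le b$. Here $\sup L=\{0\}$ and $\inf M=\{\frac14\}$. Thus $z_1=\frac1{16}$ and $z_2=\frac18$ satisfy (3), although $z_1<z_2$.

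The reason is that (3) controls only the upper part of the values of $F$, while the hypotheses concern the lower part. Once this mismatch is removed, the result is the one-index case of Theorem 2.2.

**Theorem 4.6 (Minimax theorem I, corrected).** *Assume that for all $x\in X$, $y\in K$ and $a,b\in Y$:*

- (i) *the set $\{y':G(x,y')\cap(b-C)\neq\emptyset\}$ is convex, and $F(x,y)\subset F(x_j,y)+C$ for $j=1$ or $j=2$ whenever $x\in[x_1,x_2]\subset X$;*
- (ii) *$G(\cdot,y)$ is $(-C)$-lower semicontinuous, and $\{y':F(x,y')\subset a+\operatorname{int}C\}$ is open;*
- (iii) *if $F(x,y)\subset a+\operatorname{int}C$ and $G(x,y)$ meets $b-\operatorname{int}C$, then $a\le b$.*

*Suppose that every $G(x,K)$ meets $z_1-\operatorname{int}C$, and that for every $y$ there is an $x$ with $F(x,y)\subset z_2+\operatorname{int}C$. Then $z_1-z_2\in C$.*

**Proof.** Put
$$A(y)=\{x:F(x,y)\subset z_2+\operatorname{int}C\},\qquad B(x)=\{y:G(x,y)\cap(z_1-\operatorname{int}C)\ne\emptyset\}.$$
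These sets are nonempty by assumption, and (ii) gives condition (a) of Theorem 2.2. By (i), $A(y)$ is convex. For fixed $e\in\operatorname{int}C$, the set $B(x)$ is the increasing union, as $t\downarrow0$, of the convex sets $\{y:G(x,y)\cap(z_1-te-C)\ne\emptyset\}$, so it is convex too. Theorem 2.2 gives $x\in A(y)$ with $y\in B(x)$, and (iii) yields $z_2\le z_1$. ■

## REFERENCES

[Be] C. Berge, *Sur une propriété combinatoire des ensembles convexes*, C. R. Acad. Sci. Paris 248 (1959), 2698–2699.

[Br] F. E. Browder, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann. 177 (1968), 283–301.

[D-Y] P. Deguire, X.-Z. Yuan, *Maximal elements and coincident points for couple-majorized mappings in product topological vector spaces*, Z. Anal. Anwendungen 14 (1995), 665–676.

[F] K. Fan, *Applications of a theorem concerning sets with convex sections*, Math. Ann. 163 (1966), 189–203.

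[G-T1] P. Gr. Georgiev, T. Tanaka, *Minimax theorems for vector-valued multifunctions*, RIMS Kôkyûroku 1187 (2001).

[G-T2] P. Gr. Georgiev, T. Tanaka, *Ky Fan's inequality for set-valued maps with vector-valued images*, RIMS Kôkyûroku 1187 (2001).

[Go] X.-H. Gong, *The strong minimax theorem and strong saddle points of vector-valued functions*, Nonlinear Anal. 68 (2008), 2228–2241.

[K] V. Klee, *On certain intersection properties of convex sets*, Canad. J. Math. 3 (1951), 272–275.

[K-T-H] D. Kuroiwa, T. Tanaka, T. X. D. Ha, *On cone convexity of set-valued maps*, Nonlinear Anal. 30 (1997), 1487–1496.

[L-A-L] Y.-C. Lin, Q. H. Ansari, H.-C. Lai, *Minimax theorems for set-valued mappings under cone-convexities*, Abstr. Appl. Anal. 2012, Article ID 310818.

[L-C] L.-J. Lin, H. I Chen, *Coincidence theorems for families of multimaps and their applications to equilibrium problems*, Abstr. Appl. Anal. 2003(5), 295–309.

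[M] E. Michael, *Continuous selections. I*, Ann. of Math. 63 (1956), 361–382.

[Pa] M. Patriche, *Minimax theorems for set-valued maps without continuity assumptions*, arXiv:1304.0339 (2013).

[Ph] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, Lecture Notes in Math. 1364, Springer.

[S] S. Simons, *Two-function minimax theorems and variational inequalities for functions on compact and noncompact sets, with some comments on fixed-point theorems*, Proc. Sympos. Pure Math. 45 (1986), Part 2, 377–392.

[Si] M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958), 171–176.
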